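\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\alg}[1]{{\mathbf #1}}
\newcommand{\bc}[1]{{\mathcal #1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{Pairing the eigenvalues of preconditioned high-order finite element matrices with interpolation nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the operator $-\nabla\cdot(k\nabla u)$ be preconditioned by $-\nabla\cdot(g\nabla u)$, with scalar, bounded and uniformly positive coefficients and Dirichlet boundary conditions. Let both operators be discretized by conforming Lagrange elements of degree $p$ on a simplicial mesh of size $h$. Gergelits, Nielsen and Strako\v{s} paired the eigenvalues of the preconditioned matrix with the ranges of $k/g$ over the supports of the basis functions. These supports do not shrink as $p$ grows. We ask whether each eigenvalue can nevertheless be attached to its own point of the domain, with the points chosen independently of the coefficients.

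The answer is positive in every dimension. If the nodes have Lebesgue constants polynomial in $p$, as nodes of Fekete type do, then the supports can be replaced by neighbourhoods of the nodes of radius $O(h\log^2p/p)$, up to an error that is any prescribed negative power of $p$. For Lipschitz $k/g$, all eigenvalues are therefore paired with the nodal values with error $O(h\log^2p/p)$. The constants depend on the shape regularity and on the contrast of $g$ within an element, but not on the number of elements.

Neither logarithm can be removed. For $g=1$ and large $p$ we determine, up to constants, the worst pairing error over Lipschitz coefficients for \emph{every} configuration of points. It is $h\log^2p/p$ plus the matching distance of the configuration from the Fekete-type nodes. For equispaced nodes on a fixed triangulation it does not tend to zero.
\end{abstract}

\section{Introduction.}

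Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded polyhedral Lipschitz domain. Let $k$ and $g$ be measurable, bounded and uniformly positive on $\overline\Omega$, and put $r=k/g$. As in \cite{GNS}, define $\bc A,\bc B:H_0^1(\Omega)\to H^{-1}(\Omega)$ by
\[
\langle\bc Au,v\rangle=\int_\Omega k\,\nabla u\cdot\nabla v,\qquad
\langle\bc Bu,v\rangle=\int_\Omega g\,\nabla u\cdot\nabla v .
\]
Consider a conforming mesh of closed simplices $K$ with diameters $h_K$. Let $h=\max_Kh_K$, let $\sigma$ be the largest ratio of $h_K$ to the inradius of $K$, and let $\kappa=\max_K(\sup_Kg/\inf_Kg)$. For $p\ge2$, denote by $\bc P_p$ the polynomials of total degree at most $p$, and by $V_n\subset H_0^1(\Omega)$ the $n$-dimensional space of continuous piecewise $\bc P_p$ functions.

A \emph{nodal system} is a finite set $X\subset\overline\Omega$ such that $X\cap F$ is unisolvent for $\bc P_p(F)$ whenever $F$ is an element or one of its faces, of any dimension. Its \emph{Lebesgue constant} is the least $\Lambda$ such that
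\begin{equation}\label{eq:leb}
\max_K|u|\le\Lambda\max_{X\cap K}|u|\qquad\text{for all }u\in\bc P_p\text{ and all }K .
\end{equation}
The nodes $x_1,\dots,x_n$ in $\Omega$ determine the Lagrange basis $\phi_1,\dots,\phi_n$ of $V_n$. The support $\bc T_j$ of $\phi_j$ is the union of the elements containing $x_j$. We study the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\alg B_n^{-1}\alg A_n$, where
\[
[\alg A_n]_{ij}=\langle\bc A\phi_j,\phi_i\rangle,\qquad[\alg B_n]_{ij}=\langle\bc B\phi_j,\phi_i\rangle .
\]

The paper \cite{GNS} contains two kinds of results about these eigenvalues. Generalizing \cite{GMNS}, it pairs them one-to-one with the ranges of $r$ over the sets $\bc T_j$; see \cite{LPZ} for related bounds with tensor data. It also shows that every sequence of Galerkin spaces with the approximation property approximates the whole spectrum of $\bc B^{-1}\bc A$. Raising $p$ on a fixed mesh falls between the two. The second result applies, but it does not locate individual eigenvalues, and the first does not improve with $p$. Moreover, the eigenvalues depend on $V_n$ and not on the choice of nodes. This suggests the following question.
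\begin{quote}
\emph{Under $p$-refinement, are there $n$ points, independent of the coefficients, at which the values of $r$ approximate all the eigenvalues? Which points are they, and how accurate can the pairing be?}
\end{quote}
We show that good interpolation nodes are such points, that for Lipschitz coefficients the accuracy is of order
\[
h\,\frac{\log^2p}{p},
\]
and that no other points give a better order.

We know of no earlier pairing theorem that improves with $p$, but several neighbouring results should be mentioned. A limit distribution of eigenvalues, together with the absence of outliers, yields uniform approximation without a rate \cite{BBM}. Products of two logarithms govern the eigenvalues of time-frequency localization operators \cite{LW}; sharp bounds for boxes, and bounds by dyadic decomposition for general sets, are given in \cite{KL}. On an interval, the function \eqref{eq:rad} below appears in the discrepancy theorems of Blatt and Totik for simple zeros of polynomials \cite{Bl,To}. The reduction to Hall's theorem is taken from \cite{GMNS}. Comparing the number of nodes with the dimension of a space of concentrated functions is Landau's idea \cite{La}, which was applied to Fekete points in \cite{LO}. Verifying Hall's condition scale by scale, at a cost proportional to a perimeter, follows the pattern of Laczkovich \cite{Lac}. The main new step is Lemma~\ref{lem:local}. It attaches to an \emph{arbitrary} set of nodes in a simplex a space of concentrated polynomials, with no loss of dimension and with no use of additional nodes on the faces.

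Section~\ref{sec:main} presents the results and derives the localization from this lemma, which is proved in section~\ref{sec:local}. The lower bound is proved in section~\ref{sec:lower}, and section~\ref{sec:nodes} discusses particular nodes.

\section{Localization under $p$-refinement.}\label{sec:main}

The point of departure is the following result.

\begin{theorem}[cf.~\cite{GNS}, Theorem~3.2]\label{th:old}
Let $d=2$ and let $k$ and $g$ be piecewise continuous. There is a permutation $\pi$ such that $\inf_{\bc T_j}r\le\lambda_{\pi(j)}\le\sup_{\bc T_j}r$ for all $j$.
\end{theorem}

Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of $K$. We use the metric
\[
\rho_K(x,x')=\arccos\sum_{i=0}^d\sqrt{\beta_i(x)\beta_i(x')},
\]
known as the Baran metric. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:metric}
|x-x'|\le\tfrac12h_K\sum_i|\beta_i(x)-\beta_i(x')|\le h_K\,\rho_K(x,x').
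\end{equation}
The supports will be replaced by the sets
\[
\bc T_j(\delta)=\bigcup_{K\ni x_j}\{x\in K:\ \rho_K(x,x_j)<\delta\},
\]
which lie within Euclidean distance $h\delta$ of $x_j$. Put $\omega_j=\sup_{\bc T_j}r-\inf_{\bc T_j}r$, and define the increasing function
\begin{equation}\label{eq:rad}
\rad_p(t)=\frac{\log t}{p}\,\log\Big(2+\frac{p}{\log t}\Big),\qquad t\ge2 .
\end{equation}

\begin{theorem}[Eigenvalues of the high-order preconditioned matrix]\label{th:main}
There is a constant $C_d$, depending only on $d$, with the following property. Let $X$ be a nodal system, $0<\varepsilon\le1$, and $\delta=C_d\rad_p(p\Lambda\sigma\kappa/\varepsilon)$. Then there is a permutation $\pi$ such that
\begin{equation}\label{eq:main}
\lambda_{\pi(j)}\in I_j:=\Big[\inf_{\bc T_j(\delta)}r-\varepsilon\omega_j,\ \sup_{\bc T_j(\delta)}r+\varepsilon\omega_j\Big],\qquad j=1,\dots,n .
\end{equation}
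\end{theorem}

No continuity of $k$ or $g$ is required. For fixed $\sigma$ and $\kappa$, the radius $\delta$ tends to zero if $\Lambda/\varepsilon$ grows subexponentially in $p$, and $\delta=O(\log^2p/p)$ if $\Lambda/\varepsilon$ grows polynomially. Taking $\varepsilon=1/p$ and using \eqref{eq:metric} gives the next statement. Nodal systems satisfying its assumption exist on every mesh; see section~\ref{sec:nodes}.

\begin{corollary}[Pairing with the nodal values]\label{cor:lip}
Let $\Lambda\le p^A$ and let $r$ be Lipschitz continuous. There is a permutation $\pi$ such that
\[
\max_j|\lambda_{\pi(j)}-r(x_j)|\le C(d,A,\sigma,\kappa)\,\Lip(r)\,h\,\frac{\log^2p}{p}.
\]
\end{corollary}

For the converse, let $g=1$. For arbitrary points $\Xi=(\xi_1,\dots,\xi_n)$ in $\overline\Omega$, not necessarily distinct, put
\[
E(\Xi)=\sup_{k>0,\ \Lip(k)\le1}\ \min_\pi\max_j|\lambda_{\pi(j)}-k(\xi_j)|,\qquad
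D(\Xi,X)=\min_\pi\max_j|\xi_j-x_{\pi(j)}| .
\]

\begin{theorem}[Pairing error of an arbitrary configuration]\label{th:lower}
Let $g=1$ and $p\ge p_0(d,\sigma)$. Then every $\Xi$ satisfies
\begin{equation}\label{eq:lower}
E(\Xi)\ge c(d,\sigma)\,h\,\frac{\log^2p}{p},\qquad c(d,\sigma)>0 .
\end{equation}
If $X$ is a nodal system with $\Lambda\le p^A$, then
\begin{equation}\label{eq:two}
E(\Xi)\asymp D(\Xi,X)+h\,\frac{\log^2p}{p},
\end{equation}
where the constants in both directions depend only on $d$, $A$ and $\sigma$.
\end{theorem}

\subsection*{Proof of Theorem \ref{th:main}.}

Theorem~\ref{th:old} rests on the fact that combinations of $\phi_j$, $j\in\bc J$, vanish outside $\bigcup_{j\in\bc J}\bc T_j$. For large $p$, these combinations need not be small in the parts of the supports that are far from the nodes $x_j$, $j\in\bc J$. We therefore borrow some neighbouring nodes, and spend the additional degrees of freedom on linear constraints that remove the tails.

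\begin{lemma}\label{lem:local}
Let $K$ be an element, and let $X_K\subset K$ be unisolvent for $\bc P_p$ with Lebesgue constant at most $\Lambda$. Let $\emptyset\ne Y\subset X_K$, $0<\tau\le\frac12$, and $\delta\ge C(d)\rad_p(p\Lambda/\tau)$. Put $Y_\delta=\{x\in K:\rho_K(x,Y)<\delta\}$.

There are a set $Y^+\subset X_K\setminus Y$ of nodes interior to $K$ and a subspace $U\subset\bc P_p$ of codimension at most $|Y^+|$ with the following property. If $u\in U$ vanishes on $X_K\setminus(Y\cup Y^+)$, then
\begin{equation}\label{eq:local}
|u(x)|\le\tau\max_K|u|,\qquad|\nabla u(x)|^2\le\frac{\tau^2\sigma^2}{|K|}\int_K|\nabla u|^2,\qquad x\in K\setminus Y_\delta .
\end{equation}
\end{lemma}

Assume the lemma, and fix a nonempty set $\bc J\subset\{1,\dots,n\}$. Let $Y_K=\{x_j:j\in\bc J\}\cap K$. If $Y_K\ne\emptyset$, apply the lemma with $\tau=\varepsilon/(2\sigma\kappa)$ to obtain $Y_K^+$ and $U_K$. Otherwise put $Y_K^+=\emptyset$ and $U_K=\bc P_p$. Let $W$ consist of those $u\in V_n$ that vanish at all nodes outside $\bigcup_K(Y_K\cup Y_K^+)$ and satisfy $u|_K\in U_K$ for all $K$. The sets $Y_K^+$ are pairwise disjoint, because they consist of interior nodes. Hence
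\[
\dim W\ge|\bc J|+\sum_K|Y_K^+|-\sum_K\operatorname{codim}U_K\ge|\bc J| .
\]

Write the convex hull of the intervals $I_j$, $j\in\bc J$, as $[\lambda_*-\varrho,\lambda_*+\varrho]$, and write $\|F\|_G^2=\int_Gg|F|^2$. Let $u\in W$. If $Y_K=\emptyset$, then $u=0$ on $K$. Otherwise put $G=K\setminus(Y_K)_\delta$ and $\omega_K=\sup_Kr-\inf_Kr$. By \eqref{eq:local}, $\|\nabla u\|_G\le\varepsilon\|\nabla u\|_K$. Since $\omega_K\le\omega_j$ for $x_j\in K$, the definition of $I_j$ gives $|r-\lambda_*|\le\varrho-\varepsilon\omega_K$ on $(Y_K)_\delta$. On $G$ the same bound holds with $\omega_K$ added. Therefore
\[
\|(r-\lambda_*)\nabla u\|_K\le(\varrho-\varepsilon\omega_K)\|\nabla u\|_K+\omega_K\|\nabla u\|_G\le\varrho\|\nabla u\|_K .
\]
Let $\bc Z_n$ be the operator on $V_n$ represented by $\alg B_n^{-1}\alg A_n$. It is self-adjoint with respect to $(u,v)_{\bc B}=\langle\bc Bu,v\rangle$, and
\[
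((\bc Z_n-\lambda_*)u,v)_{\bc B}=\int_\Omega g\,(r-\lambda_*)\nabla u\cdot\nabla v,\qquad v\in V_n .
\]
Thus $\|(\bc Z_n-\lambda_*)u\|_{\bc B}\le\varrho\|u\|_{\bc B}$ on $W$. By the min-max principle for $(\bc Z_n-\lambda_*)^2$, at least $|\bc J|$ eigenvalues lie in $[\lambda_*-\varrho,\lambda_*+\varrho]$.

Applying this to each connected component of $\bigcup_{j\in\bc J}I_j$, we find that the union itself contains at least $|\bc J|$ eigenvalues. This is the condition in Hall's marriage theorem, and \eqref{eq:main} follows. \qed

\section{Concentration of polynomials on a single element.}\label{sec:local}

In this section, $C$ and $c$ are positive constants depending only on $d$. Since $p\ge2$, constant factors may be absorbed into powers $p^C$.

We use the classical correspondence between the simplex and the unit sphere $S\subset\mathbb R^{d+1}$; see \cite{DX} for this and for the standard facts on spherical harmonics. Let $\mu$ be the uniform probability measure on $S$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the associated norms. The open cap with centre $z$ and geodesic radius $s$ is $B(z,s)$. The space $\bc H_\ell$ of spherical harmonics of degree $\ell$ has dimension $D_\ell\asymp(\ell+1)^{d-1}$. Let $\Pi_m=\bigoplus_{\ell\le m}\bc H_\ell$, with orthogonal projection $P_m$.

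If $\mathsf v_0,\dots,\mathsf v_d$ are the vertices of $K$, put $\Phi(y)=\sum_iy_i^2\mathsf v_i$. We identify a function $u$ on $K$ with $u\circ\Phi$. Then $\bc P_p$ is the space of \emph{even} elements of $\Pi_{2p}$, meaning those invariant under all sign changes of the coordinates. Furthermore, $\rho_K(\Phi(y),x)=\dist(y,\Phi^{-1}(x))$. The bubble function is
\[
b=\beta_0\cdots\beta_d=y_0^2\cdots y_d^2,
\]
and the image $\mu_K$ of $\mu$ under $\Phi$ has a density proportional to $b^{-1/2}$. For $w\in\Pi_m$,
\begin{equation}\label{eq:nik}
\|w\|_\infty^2\le\dim\Pi_m\,\|w\|_2^2,\qquad\|w\|_\infty\le(m+2)^C\|bw\|_\infty .
\end{equation}
The first bound holds because the squares of an orthonormal basis of $\bc H_\ell$ sum to $D_\ell$. For the second, Bernstein's inequality on great circles gives $|w|\ge\frac12\|w\|_\infty$ on a cap of radius $1/(2m+2)$, and this cap contains a point with all $|y_i|\ge c/(m+1)$.

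For $\gamma\in O(d+1)$, let $\zeta_\gamma(y)=(\gamma y)_0+\ii(\gamma y)_1$. The power $\zeta_\gamma^\ell$ is a complex spherical harmonic of degree $\ell$ with maximum modulus one, so that $\|\zeta_\gamma^\ell\|_2\ge D_\ell^{-1/2}$. Put $e_\ell^\gamma=\zeta_\gamma^\ell/\|\zeta_\gamma^\ell\|_2$. Since the complexified space $\bc H_\ell$ is irreducible, Schur's lemma gives
\begin{equation}\label{eq:schur}
(P_\ell-P_{\ell-1})u=D_\ell\int_{O(d+1)}(u,e_\ell^\gamma)\,e_\ell^\gamma\,d\gamma,
\end{equation}
where $d\gamma$ is the normalized Haar measure.

We need four lemmas. The first provides localized kernels, and the second counts the degrees of freedom that a band of degrees has in a cap.

\begin{lemma}\label{lem:kernel}
Let $\log p\le L\le p$ and $1/p\le s\le8$. There is a polynomial $Q_s$ of degree at most $CL/s$ such that $0\le Q_s\le Q_s(1)$ on $[-1,1]$, $\int Q_s(y\cdot z)\,d\mu(z)=1$, and $Q_s(y\cdot z)\le e^{-L}$ whenever $\dist(y,z)\ge s$.
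\end{lemma}

\begin{proof}
We may assume $s\le1$. With the Chebyshev polynomial $T_m$, put
\[
Q(t)=T_m\Big(\frac{2t+1-\cos s}{1+\cos s}\Big)^2 .
\]
Then $Q\le1$ on $[-1,\cos s]$, and $Q$ increases on $[\cos s,1]$. At $t=1$ the argument of $T_m$ is $1+2\tan^2(s/2)\ge\cosh s$. By \eqref{eq:nik}, the mean of $Q(y\cdot z)$ is therefore at least $\cosh^2(ms)/\dim\Pi_m$. This exceeds $e^L$ for $m=\lceil C'L/s\rceil$ and large $C'$, because $L/s\le p^2\le e^{2L}$. Divide $Q$ by its mean.
\end{proof}

\begin{lemma}\label{lem:band}
Let $q\ge2$, $1\le m\le q$, $L\ge1$ and $B=B(z,s)$. The space $\bigoplus_{q-m<\ell\le q}\bc H_\ell$ has a subspace of codimension at most $C(ms+L)(qs+L)^{d-1}$ on which
\[
\|u\|_{L^2(B)}\le q^Ce^{-L}\|u\|_2 .
\]
\end{lemma}

\begin{proof}
Let $M=\lceil e^2ms+L\rceil$ and $N=\lceil e^2qs+L\rceil$. Then $(ms)^M/M!$ and $(qs)^N/N!$ are at most $e^{-L}$. By \eqref{eq:schur},
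\[
u=\sum_{j=1}^m\int a_j(\gamma)\,\zeta_\gamma^{q-m}\zeta_\gamma^{\,j}\,d\gamma,\qquad|a_j(\gamma)|\le q^C\|u\|_2,
\]
where $a_j$ depends linearly on $u$. On $B$ we have $|\zeta_\gamma-\zeta_\gamma(z)|\le s$, and $|\zeta_\gamma|\le1$ everywhere. Replace the factor $\zeta^j$ by its Taylor polynomial of degree $M-1$ at $\zeta_\gamma(z)$. On $B$ the error in this factor is at most $\binom jMs^M\le e^{-L}$. Taking real parts, we obtain a linear map
\[
u\mapsto\tilde u\in\bigoplus_{0\le j<M}\bc H_{q-m+j},\qquad\sup_B|u-\tilde u|\le q^Ce^{-L}\|u\|_2 .
\]

Use geodesic polar coordinates $(t,\omega)$, $\omega\in S^{d-1}$, centred at $z$. Let $\bc R$ be the orthogonal projection, in the variable $\omega$, onto the polynomials of degree less than $N$. It is an orthogonal projection in $L^2(B)$. Let $u_0$ be the Taylor polynomial of $u$ of degree $N-1$ in the normal coordinates $t\omega$. Then $\bc Ru_0=u_0$. Bernstein's inequality along the geodesics through $z$ gives $|u-u_0|\le e^{-L}\|u\|_\infty$ on $B$. Hence
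\[
\|u-\bc R\tilde u\|_{L^2(B)}\le\|(\bc I-\bc R)(u-u_0)\|_{L^2(B)}+\|\bc R(u-\tilde u)\|_{L^2(B)}\le q^Ce^{-L}\|u\|_2 .
\]
Separation of variables gives a basis of $\bc H_\ell$ with exactly one function $F(t)Y(\omega)$ for each member $Y$ of a basis of spherical harmonics on $S^{d-1}$ of degree at most $\ell$. Thus $\dim\bc R\bc H_\ell\le CN^{d-1}$, and the map $u\mapsto\bc R\tilde u$ has rank at most $CMN^{d-1}$. Its kernel is the required subspace.
\end{proof}

The next two lemmas estimate the number of nodes that can be borrowed and the number of constraints that are needed. In both we assume, with a sufficiently large $C_0=C_0(d)$, that
\begin{equation}\label{eq:standing}
L\ge C_0\log(p\Lambda),\qquad C_0L/p\le a\le1 .
\end{equation}
In particular, $p$ is large.

\begin{lemma}\label{lem:density}
Let $\tilde X\subset S$ be the preimage under $\Phi$ of the nodes of $X_K$ interior to $K$. Every cap of radius $a$ contains at least $c(pa)^d$ points of $\tilde X$.
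\end{lemma}

\begin{proof}
Let $w$ have degree at most $p/2$. The sum of $bw^2$ over all sign changes belongs to $\bc P_p$ and vanishes on $\partial K$. By \eqref{eq:leb} and \eqref{eq:nik},
\begin{equation}\label{eq:norming}
\|w\|_\infty\le p^C\Lambda\max_{\tilde X}|w| .
\end{equation}
Let $z_1,\dots,z_N$ be a maximal $(C_*/p)$-separated subset of $B(z,a/2)$. With $\nu=\lceil p/(4d)\rceil$ and $t=\dist(y,z_i)$, put
\[
w_i(y)=\Big(\frac{\sin(\nu t/2)}{\nu\sin(t/2)}\Big)^{2d}\,\frac{Q_{a/2}(\cos t)}{Q_{a/2}(1)} .
\]
This is a polynomial of degree at most $p/4+CL/a\le p/2$. It satisfies $w_i(z_i)=1$ and $0\le w_i\le C(pt)^{-2d}$. Since $Q_{a/2}(1)\ge1$, it is at most $e^{-L}$ outside $B(z,a)$. Summation over dyadic annuli gives $\sum_{i\ne j}w_i(z_j)\le CC_*^{-2d}$. Fix $C_*=C_*(d)$ so that this is at most $\frac12$. Then $c(pa)^d\le N\le Cp^d$.

Suppose that $B(z,a)$ contains fewer than $N$ points of $\tilde X$. Then some $w=\sum_ic_iw_i$ with $\max_i|c_i|=1$ vanishes at all of them. We have $\|w\|_\infty\ge\frac12$ and $\max_{\tilde X}|w|\le Ne^{-L}$. For large $C_0$, this contradicts \eqref{eq:norming}.
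\end{proof}

\begin{lemma}\label{lem:mult}
Let $\emptyset\ne Y\subset X_K$, $t(y)=\dist(y,\Phi^{-1}(Y))$ and $G=\{4a<t<5a\}$. There is a polynomial $\chi\in\bc P_p$ with $0\le\chi\le1$ and
\[
\chi\ge1-e^{-L}\ \text{ where }t\le2a,\qquad\chi\le e^{-L}\ \text{ where }t\ge7a,
\]
such that $\|(\bc I-P_{2p})(\chi u)\|_2\le p^Ce^{-L}\|u\|_2$ for all $u$ in a subspace $U\subset\bc P_p$ with
\[
\operatorname{codim}U\le C\,L\log(2/a)\,p^{d-1}\mu(G)/a .
\]
\end{lemma}

\begin{proof}
Let $\varphi=\min\{1,(5-t/a)_+\}$. Consider the scales $s=a,2a,4a,\dots$, ending with the first one that is at least $4$. There are at most $C\log(2/a)$ of them. Let $F_s$ be the set of those $y$ for which the mean of $\varphi$ over $B(y,s)$ exceeds $\frac12$, and put
\[
\chi_s(y)=\int_{F_s}Q_s(y\cdot z)\,d\mu(z),\qquad\chi=\chi_a .
\]
Each $\chi_s$ is even, takes values in $[0,1]$, and has degree at most $CL/s\le2p$. The last one is constant. The cap $B(y,a)$ lies in $F_a$ if $t(y)\le2a$ and misses $F_a$ if $t(y)\ge7a$. This gives the pointwise bounds. By telescoping, it remains to treat the differences $\chi_s-\chi_{2s}$ with $s<4$.

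Call $y$ \emph{mixed} if the mean $\bar\varphi$ of $\varphi$ over $B=B(y,4s)$ lies in $[c_0,1-c_0]$. If $c_0=c_0(d)$ is small and $y$ is not mixed, then $B(y,2s)$ is either contained in both $F_s$ and $F_{2s}$ or disjoint from both. In that case $|\chi_s(y)-\chi_{2s}(y)|\le e^{-L}$.

If $y$ is mixed, then $|\varphi-\bar\varphi|\ge c_0$ on $B\setminus G$. The $L^1$ Poincar\'e inequality on geodesic balls \cite{Bu}, which is the middle inequality below, gives
\[
c_0\,\mu(B\setminus G)\le\int_B|\varphi-\bar\varphi|\,d\mu\le Cs\int_B|\nabla\varphi|\,d\mu\le C\,\frac sa\,\mu(B\cap G).
\]
Since $\mu(B)\ge cs^d$ and $s\ge a$, it follows that $\mu(B\cap G)\ge c\,as^{d-1}$. Taking a maximal $8s$-separated set of mixed points, we cover all mixed points by at most $C\mu(G)/(as^{d-1})$ caps of radius $8s$.

Let $m=\lceil CL/s\rceil\le2p$ bound the degree of $\chi_s-\chi_{2s}$, and put $u'=u-P_{2p-m}u$. Then $(\chi_s-\chi_{2s})(u-u')\in\Pi_{2p}$. We require $u'$ to lie in the subspace of Lemma~\ref{lem:band}, with $q=2p$, for each cap of the covering. Since $ps\ge L$, one cap costs at most $CL(ps)^{d-1}$ linear conditions, and the whole scale costs at most $CLp^{d-1}\mu(G)/a$. Under these conditions $u'$ is small on the caps, while $\chi_s-\chi_{2s}$ is small off them, so that
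\[
\|(\chi_s-\chi_{2s})u'\|_2\le p^Ce^{-L}\|u\|_2 .
\]
Summing over the scales completes the proof.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:local}.}

With large constants $C_1$ and $C_2$ depending only on $d$, put
\[
L=C_1\log(p\Lambda/\tau),\qquad a=C_2\,\frac Lp\log\Big(2+\frac pL\Big).
\]
Taking $C(d)=7C_1C_2$ ensures $\delta\ge7a$. If $a>1$, then $Y_\delta=K$, and we may take $Y^+=\emptyset$ and $U=\bc P_p$. Otherwise \eqref{eq:standing} holds. Take $t$, $G$, $\chi$ and $U$ from Lemma~\ref{lem:mult}, and let $Y^+$ consist of the interior nodes at which $0<t<2a$.

\emph{The codimension.} Let $Z$ be a maximal $2a$-separated subset of $\{t=a\}$. The caps $B(z,a)$, $z\in Z$, are disjoint and lie in $\{0<t<2a\}$. Each interior node has $2^{d+1}$ preimages, so Lemma~\ref{lem:density} gives $|Y^+|\ge c|Z|(pa)^d$. A shortest geodesic from a point of $G$ to $\Phi^{-1}(Y)$ meets $\{t=a\}$ within distance $4a$. Hence $G$ is covered by the caps $B(z,6a)$, and $\mu(G)\le C|Z|a^d$. Since $\log(2/a)\le\log(2+p/L)$, for large $C_2$ we obtain
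\[
\operatorname{codim}U\le CL\log(2/a)\,|Z|(pa)^{d-1}\le\frac C{C_2}|Z|(pa)^d\le|Y^+| .
\]

\emph{The concentration.} Let $u\in U$ vanish on $X_K\setminus(Y\cup Y^+)$. Then $|(1-\chi)u|\le e^{-L}\|u\|_\infty$ at every node. The polynomial $v=P_{2p}((1-\chi)u)$ is even, so it belongs to $\bc P_p$. By Lemma~\ref{lem:mult} and \eqref{eq:nik}, $\|(1-\chi)u-v\|_\infty\le p^Ce^{-L}\|u\|_\infty$. Applying \eqref{eq:leb} to $v$ yields
\begin{equation}\label{eq:small}
\|(1-\chi)u\|_\infty\le p^C\Lambda e^{-L}\|u\|_\infty .
\end{equation}
Suppose first that $K$ is the reference simplex. For $v\in\bc P_{3p}$ we have the usual inverse inequalities $\|\nabla v\|_\infty\le p^C\|v\|_\infty$ and $\|v\|_\infty\le p^C\|v\|_{L^2(K)}$. Let $x\notin Y_\delta$, and write
\[
u=(1+\chi)(1-\chi)u+\chi^2u .
\]
The first term and its gradient are controlled by \eqref{eq:small}. The second term and its gradient $\chi(2u\nabla\chi+\chi\nabla u)$ contain the factor $\chi(x)\le e^{-L}$. Therefore
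\[
|u(x)|+|\nabla u(x)|\le p^C\Lambda e^{-L}\|u\|_\infty .
\]
For large $C_1$, this gives the first bound in \eqref{eq:local}. In particular $|u(x)|\le\frac12\|u\|_\infty$, whence $\|u\|_\infty\le C\|\nabla u\|_\infty\le p^C\|\nabla u\|_{L^2(K)}$. Thus
\[
|\nabla u(x)|\le p^C\Lambda e^{-L}\Big(\frac1{|K|}\int_K|\nabla u|^2\Big)^{1/2}.
\]
For a general element, the affine change of variables adds a factor at most $C\sigma$. The second bound in \eqref{eq:local} follows for large $C_1$. \qed

\section{Optimality of the rate.}\label{sec:lower}

We show that too accurate a pairing would allow a function with a kink to multiply polynomials with almost no increase of degree. The next lemma excludes this. Its proof reduces the sphere to great circles, as in the study of eigenvalue clusters \cite{We}. On a circle it rests on Newman's lower bound for rational approximation of $|x|$; see the Appendix. We write $F_\pm=\max\{\pm F,0\}$.

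\begin{lemma}\label{lem:hankel}
Let $F$ be a real polynomial on $S$ having a zero at which its tangential gradient does not vanish, and let $f=F_+$. There is $c_F>0$ such that, for all large $q$, the operator $H=(\bc I-P_q)fP_q$ has at least $c_F\,q^{d-1}\log^2q$ singular values greater than or equal to $\frac12q^{-1/5}$.
\end{lemma}

\begin{proof}
We use complex scalars. Constants may depend on $F$ and $d$. Fix $\gamma\in O(d+1)$, and write $\zeta_\gamma=\varrho e^{\ii\theta}$ and $e_\ell^\gamma=G_\ell(\varrho)e^{\ii\ell\theta}$. Under $\mu$, the angle $\theta$ is uniform and independent of $\varrho$, and
\[
M(t):=\int\varrho^{2t}d\mu=\frac{\Gamma(t+1)\,\Gamma(\frac{d+1}2)}{\Gamma(t+\frac{d+1}2)} .
\]
We have $(\log M)''(t)=O(t^{-2})$ and $(G_\ell,G_q)=M(\frac{\ell+q}2)/\sqrt{M(\ell)M(q)}$. Hence
\begin{equation}\label{eq:beam}
\int(1-\varrho^2)G_q^2\,d\mu\le\frac Cq,\qquad\|G_{q+j}-G_q\|_2\le\frac{C|j|}q\quad\text{for }|j|\le q/2 .
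\end{equation}
Let $f_\gamma(\theta)$ be the restriction of $f$ to the great circle $\varrho=1$. Let $P$ be the projection in $L^2(\mathbb T)$ onto the frequencies $j\le0$, and put $H_\gamma=(\bc I-P)f_\gamma P$. The map $J\phi=e_q^\gamma\,\phi(\theta)$ is an isometry from $L^2(\mathbb T)$ into $L^2(S)$, and
\begin{equation}\label{eq:inter}
\|fJ\phi-Jf_\gamma\phi\|_2\le Cq^{-1/2}\|\phi\|_2,\qquad\|P_qJ\phi-JP\phi\|_2\le Cq^{-1}\|\phi'\|_2 .
\end{equation}
The first bound follows from \eqref{eq:beam} and $|f-f_\gamma|\le C\sqrt{1-\varrho^2}$. For $\phi=e^{\ii j\theta}$, the second follows from \eqref{eq:beam} if $|j|\le q/2$ and is trivial otherwise. The errors for different $j$ are orthogonal, because $P_q$ commutes with rotations in $\theta$.

Since $f_\gamma$ is the positive part of a trigonometric polynomial of bounded degree and size, $f_\gamma'$ has uniformly bounded variation. Thus $|\hat f_\gamma(j)|\le Cj^{-2}$. By Hilbert's inequality for the matrix $(1/(j+l))$, the operator $H_\gamma^*$ is uniformly bounded from $L^2(\mathbb T)$ to $H^1(\mathbb T)$.

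Let $\phi$ be a unit eigenvector of $H_\gamma^*H_\gamma$ with eigenvalue $s^2\ge q^{-2/5}$. Then $\|\phi\|_{H^1}\le C/s\le Cq^{1/5}$. Both $P$ and multiplication by $f_\gamma$ are bounded on $H^1(\mathbb T)$. Applying \eqref{eq:inter} to each factor of $H^*H=P_qf(\bc I-P_q)fP_q$ therefore gives
\[
\|(H^*H-s^2)J\phi\|_2\le Cq^{-1/2}.
\]
Let $\bc E$ be the spectral projection of $H^*H$ for $[\frac14q^{-2/5},\infty)$. It follows that $\|(\bc I-\bc E)J\phi\|_2\le Cq^{-1/10}$. By \eqref{eq:beam}, $J\phi$ differs by at most $Cq^{-1}\|\phi'\|_2\le Cq^{-4/5}$ from
\[
\tilde J\phi:=\sum_{-q/2\le j\le0}\hat\phi(j)\,e_{q+j}^\gamma .
\]
Hence $\|\bc E\tilde J\phi\|_2^2\ge\frac12$ for large $q$, uniformly in $\gamma$.

Let $N_q(\gamma)$ be the number of singular values of $H_\gamma$ that are at least $q^{-1/5}$. Summing over orthonormal eigenvectors and comparing with the Hilbert--Schmidt norm of $\bc E\tilde J$, we get
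\[
\tfrac12N_q(\gamma)\le\sum_{q/2\le\ell\le q}\|\bc Ee_\ell^\gamma\|_2^2 .
\]
Integration with \eqref{eq:schur} yields $\int N_q(\gamma)\,d\gamma\le Cq^{1-d}\operatorname{rank}\bc E$. For $\gamma$ in a nonempty open set, the restriction of $F$ to the great circle has a simple zero. For each such $\gamma$, Lemma~\ref{lem:newman} gives $\liminf_qN_q(\gamma)/\log^2q\ge130^{-2}$. Fatou's lemma finishes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{th:lower}.}

Constants now depend on $d$ and $\sigma$, and $p$ is large. By scaling, we may assume $h=1$. Choose $K$ with $h_K=1$. Put $b_*=\frac12\max_Kb$, and let $\psi=b-b_*$ on $K$ and $\psi=-b_*$ elsewhere. Then $|\psi|\le1$ and $\Lip(\psi)\le C$. The only critical point of $b$ inside $K$ is its maximum, so $\nabla\psi\ne0$ where $\psi=0$. Put
\[
\eta=\max\{\Lip(\psi)E(\Xi),\,1/p\}.
\]
For \eqref{eq:lower} it suffices to show that $\eta\ge c\log^2p/p$. We may assume $\eta\le\log^2p/p$.

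\begin{enumerate}
\item \emph{Splitting the finite element space.}
Equip $V_n$ with the norm $\|u\|=\|\nabla u\|_{L^2(\Omega)}$. For a bounded function $\varphi$, define $\bc Z[\varphi]$ on $V_n$ by $(\bc Z[\varphi]u,v)=\int_\Omega\varphi\,\nabla u\cdot\nabla v$. Let $W_\pm$ be spanned by the eigenvectors of $\bc Z[\psi_\pm]$ with eigenvalues at most $\eta$. Every $\xi_j$ is a zero of $\psi_+$ or of $\psi_-$. The definition of $E(\Xi)$, applied to the two coefficients $k=1+\psi_\pm/\Lip(\psi)$, therefore gives
\[
\dim W_++\dim W_-\ge n .
\]

The set $\Sigma=\{|\psi|\le25\eta\}$ lies in $\{x\in K:b\ge b_*/2\}$ and has volume at most $C\eta$. For $x\in\Sigma$ and $v\in\bc P_p$ we have $v(x)^2\le Cp^d\int_Kv^2$. To see this, expand $v$ in tensor Legendre polynomials on a cube of fixed size centred at $x$, and use that the orthonormal Legendre polynomials are uniformly bounded at the midpoint. Applying the bound to partial derivatives shows that $\sum_j|\nabla u_j|^2\le Cp^d$ on $\Sigma$ for an orthonormal basis $(u_j)$ of $V_n$. Thus $\tr\bc Z[1_\Sigma]\le C\eta p^d$.

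Let $W_+'$ be the intersection of $W_+$ with the span of the eigenvectors of $\bc Z[1_\Sigma]$ with eigenvalues at most $1/25$. Then $\dim W_+'\ge\dim W_+-C\eta p^d$. A function $u_+\in W_+'$ has at most $2/25$ of its energy in $\{\psi\ge-25\eta\}$. A function $u_-\in W_-$ has at most $1/25$ of its energy outside this set. Hence
\[
|(u_+,u_-)|\le\tfrac{1+\sqrt2}5\|u_+\|\|u_-\|\le\tfrac12\|u_+\|\|u_-\|,
\]
and $u=u_++u_-$ satisfies $\|u_+\|^2+\|u_-\|^2\le2\|u\|^2$. The sum $W=W_+'+W_-$ is therefore direct, and its codimension in $V_n$ is at most $C\eta p^d$. Since $\psi_\pm^2\le\psi_\pm$,
\begin{equation}\label{eq:split}
\|\psi_+\nabla u-\psi\nabla u_-\|_{L^2(K)}=\|\psi_+\nabla u_++\psi_-\nabla u_-\|_{L^2(K)}\le2\sqrt\eta\,\|u\| .
\end{equation}
On $K$, the components of $\psi\nabla u_-$ belong to $\bc P_{p+d}$.

\item \emph{Transfer to the sphere.}
Let $q=2p-3d-3$, $q'=2p+6d+6$ and $f=b^3\psi_+$. The space $\Pi_q$ is the orthogonal sum of $2^{d+1}$ parity classes, indexed by $\alpha\in\{0,1\}^{d+1}$, where $w$ is in class $\alpha$ if $y^\alpha w$ is even. For such $w$, the function $u=by^\alpha w$ belongs to $\bc P_p$ and vanishes on $\partial K$. Extended by zero, it belongs to $V_n$. We impose the condition $u\in W$, which costs at most $C\eta p^d$ dimensions in each class.

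The vector fields $\partial_{ij}=y_i\partial_{y_j}-y_j\partial_{y_i}$ commute with every $P_m$, and $\sum_{i<j}\|\partial_{ij}v\|_2^2=\ell(\ell+d-1)\|v\|_2^2$ for $v\in\bc H_\ell$. By the chain rule,
\[
\partial_{ij}u=2y_iy_j\,(\mathsf v_j-\mathsf v_i)\cdot\nabla u .
\]
Both $by^\alpha$ and $\partial_{ij}(by^\alpha)$ are divisible by $y_iy_j$, so $|\nabla u|\le C(|w|+\sum_{i<j}|\partial_{ij}w|)$. The density of $\mu_K$ is bounded from below, and therefore $\|u\|\le Cp\|w\|_2$.

With the monomial $m_\alpha=b^2/y^\alpha$ we have $fw=m_\alpha\psi_+u$, and
\[
\partial_{ij}(fw)=u\,\partial_{ij}(m_\alpha\psi_+)+2m_\alpha y_iy_j\,(\mathsf v_j-\mathsf v_i)\cdot\psi_+\nabla u .
\]
The first term has norm at most $C\|w\|_2$. Replacing $\psi_+\nabla u$ by $\psi\nabla u_-$ turns the second term into an element of $\Pi_{q'}$. Since $|m_\alpha|\le b$ and the density of $\mu_K$ is at most $Cb^{-1/2}$, \eqref{eq:split} shows that this replacement changes it by at most $C\sqrt\eta\,p\|w\|_2$ in $L^2(S)$. Using $\eta\ge1/p$, we get
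\[
\|(\bc I-P_{q'})fw\|_2\le\frac1{q'}\Big(\sum_{i<j}\|(\bc I-P_{q'})\partial_{ij}(fw)\|_2^2\Big)^{1/2}\le C\sqrt\eta\,\|w\|_2 .
\]
Now sum over the parity classes, and note that $P_{q'}-P_q$ has rank at most $Cp^{d-1}\le C\eta p^d$. It follows that $(\bc I-P_q)fP_q$ has at most $C\eta p^d$ singular values larger than $C\sqrt\eta$.

\item \emph{Conclusion of \eqref{eq:lower}.}
The polynomial $F=b^3(b-b_*)$ on $S$ depends only on $d$ and satisfies the assumption of Lemma~\ref{lem:hankel}. For large $p$ we have $C\sqrt\eta<\frac12q^{-1/5}$. Hence $c\,p^{d-1}\log^2p\le C\eta p^d$, as required.

\item \emph{Proof of \eqref{eq:two}.}
Write $E(X)=E(x_1,\dots,x_n)$. Clearly $E(\Xi)\le D(\Xi,X)+E(X)$. Conversely, for a nonempty index set $\bc J$, take $k=1+\dist(\cdot,\{\xi_j:j\in\bc J\})$. Composing the two pairings shows that at least $|\bc J|$ of the nodes $x_i$ lie within distance $E(\Xi)+E(X)$ of $\{\xi_j:j\in\bc J\}$. By Hall's theorem, $D(\Xi,X)\le E(\Xi)+E(X)$. Corollary~\ref{cor:lip} and \eqref{eq:lower} give $E(X)\le Ch\log^2p/p\le C'E(\Xi)$, with constants that also depend on $A$. This proves \eqref{eq:two}. \qed
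\end{enumerate}

\section{Choice of the nodes.}\label{sec:nodes}

\subsection*{Nodes of Fekete type.}
The following standard construction gives $\Lambda\le p^{A(d)}$ on every mesh. For each element or face $F$, let $\bc P_p^0(F)$ consist of the polynomials in $\bc P_p(F)$ that vanish on the relative boundary of $F$. Choose $\dim\bc P_p^0(F)$ points of $F$ maximizing the modulus of the Vandermonde determinant of this space. They lie in the relative interior of $F$, and by Cramer's rule their Lagrange polynomials are bounded by one. Let $X$ be the union of these sets.

If $F\subset K$, extend $v\in\bc P_p^0(F)$ to $K$ as a homogeneous polynomial $\tilde v$ of degree $p$ in the barycentric coordinates of the vertices of $F$. The extension has the same maximum modulus, and it vanishes on the faces that do not contain $F$. For $u\in\bc P_p$, define recursively
\[
u_F=\Big(u-\sum_{G\subsetneq F}\tilde u_G\Big)\Big|_F\in\bc P_p^0(F).
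\]
Then $u=\sum_F\tilde u_F$, and
\[
\max_F|u_F|\le(p+1)^{\dim F}\Big(\max_{X\cap F}|u|+\sum_{G\subsetneq F}\max_G|u_G|\Big).
\]
Since $|X\cap F|=\dim\bc P_p(F)$, induction on the dimension shows that $X$ is a nodal system with $\Lambda\le C(d)\,p^{d(d+1)/2}$.

\subsection*{Distribution of the nodes.}
Nodes with subexponential Lebesgue constants are known to be asymptotically distributed according to the equilibrium measure \cite{BBW}, which for a simplex is $\mu_K$. For Fekete points on much more general sets, \cite{DMN,Vu} give rates $p^{-\alpha}$ with small exponents $\alpha$. On a simplex, Lemma~\ref{lem:local} gives the rate $\log^2p/p$ for all nodes with polynomially bounded Lebesgue constants, and it matches the nodes individually.

\begin{corollary}[Rigidity of interpolation nodes]\label{cor:nodes}
Let $X_K,X_K'\subset K$ be unisolvent for $\bc P_p$, with Lebesgue constants at most $\Lambda$. There is a bijection from $X_K$ to $X_K'$ that moves each point by at most $C(d)\rad_p(p\Lambda)$ in the metric $\rho_K$. Moreover, if $f$ is $1$-Lipschitz with respect to $\rho_K$, then
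\[
\Big|\frac1{|X_K|}\sum_{x\in X_K}f(x)-\int_Kf\,d\mu_K\Big|\le C(d)\rad_p(p\Lambda).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:local} with $\tau=p^{-C'}/\Lambda$, where $C'=C'(d)$ is large, and with $\delta=C\rad_p(p\Lambda)$. The polynomials $u$ in that lemma form a space $W_Y$ of dimension at least $|Y|$. If $u\in W_Y$ vanishes on $X_K'\cap Y_\delta$, then $\|u\|_\infty\le\Lambda\tau\|u\|_\infty$, so $u=0$. Thus $|X_K'\cap Y_\delta|\ge|Y|$, and Hall's theorem gives the bijection.

The $2^{d+1}$ spaces $y^\alpha W_Y\subset\Pi_{2p+d+1}$, $\alpha\in\{0,1\}^{d+1}$, are mutually orthogonal. By \eqref{eq:nik}, $\|u\|_\infty\le p^C\|y^\alpha u\|_2$. Each element of each of these spaces therefore has at most $1/p$ of its squared norm outside $\Phi^{-1}(Y_\delta)$. The squares of an orthonormal system in $\Pi_m$ sum to at most $\dim\Pi_m$, and hence
\[
2^{d+1}|Y|(1-1/p)\le\mu_K(Y_\delta)\dim\Pi_{2p+d+1}.
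\]
Since $\dim\Pi_m=\binom{m+d}d+\binom{m+d-1}d$ and $|X_K|=\binom{p+d}d$, we obtain $|Y|/|X_K|\le\mu_K(Y_\delta)+C/p$. We may assume $0\le f\le2$. Take $Y=X_K\cap\{f>t\}$, so that $Y_\delta\subset\{f>t-\delta\}$, and integrate over $0\le t\le2$. This bounds the difference in the statement from above by $\delta+C/p$. The function $2-f$ gives the lower bound.
\end{proof}

\subsection*{Equispaced nodes.}
Let $d=2$, fix the mesh, and take $g=1$ and $k=1+\beta_0\beta_1\beta_2$ on each triangle. Apply Corollaries~\ref{cor:lip} and~\ref{cor:nodes} to the Fekete-type nodes. As $p\to\infty$, the mean of the eigenvalues tends to
\[
1+\int_Kb\,d\mu_K=1+\frac{(1/2)^3}{\frac32\cdot\frac52\cdot\frac72}=1+\frac1{105}.
\]
The mean of $k$ over the equispaced Lagrange nodes tends instead to $1+|K|^{-1}\int_Kb=1+\frac1{60}$. For these nodes, the maximal error of every pairing is therefore at least $\frac1{140}-o(1)$. Some restriction on the nodes in Corollary~\ref{cor:lip} is thus necessary.

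\section{Conclusions and further work.}

The pairing of eigenvalues with nodal values found in \cite{GMNS,GNS} does not require small supports. On simplicial meshes it also holds inside the elements, provided that the nodes are suitable for interpolation. For Lipschitz coefficients and polynomially bounded Lebesgue constants, the mesh size $h$ is replaced by $h\log^2p/p$. For $g=1$ and large $p$ this order is optimal, and it is attained exactly by the configurations that lie within that order of the Fekete-type nodes.

The constant $C_d$ has not been computed, so Theorem~\ref{th:main} does not say at which degree it begins to improve on Theorem~\ref{th:old}. The two coefficients in the lower bound have a kink. Can the logarithms be removed for twice differentiable $k/g$ and suitably chosen nodes? It would also be of interest to know the optimal pairing error for splines whose degree and smoothness grow together.

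\appendix
\section{Singular values of a Hankel matrix.}

We use three classical results. The degree of a rational function is the larger of the degrees of its numerator and denominator.
\begin{itemize}
\item (Adamyan, Arov and Krein; see \cite[Chapter~4]{Pe}.) If a compact Hankel matrix has singular values $s_0\ge s_1\ge\dots$, then some Hankel matrix of rank at most $m$ lies at distance $s_m$ from it in the operator norm.
\item (Kronecker; see \cite[Chapter~1]{Pe}.) If $(R_{j+l})_{j\ge0,\,l\ge1}$ has rank at most $m$, then $R(z)=\sum_{l\ge1}R_lz^l$ is rational of degree at most $m$.
\item (Newman \cite{Ne}.) For $N\ge5$, a real rational function of degree at most $N$ differs from $|x|$ by at least $\frac12e^{-9\sqrt N}$ somewhere in $[-1,1]$.
\end{itemize}

\begin{lemma}\label{lem:newman}
Let $F$ be a real trigonometric polynomial with a simple zero, and let $f=F_+$. The singular values of $(\hat f(j+l))_{j\ge0,\,l\ge1}$ satisfy $s_m\ge c_Fe^{-26\sqrt m}$ for some $c_F>0$.
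\end{lemma}

\begin{proof}
Constants may depend on $F$. Assume $s_m<s<1$ and put $t=1-s$. Take $R$ from the first two results. Comparing the entries with $j=0$ gives $\sum_{l\ge1}|\hat f(l)-R_l|^2\le s^2$. Since $|\hat f(l)|\le Cl^{-2}$ and $1-t^l\le\sqrt{ls}$,
\[
\big|f(\theta)-\hat f(0)-2\operatorname{Re}R(te^{\ii\theta})\big|\le2\sum_{l\ge1}|\hat f(l)|(1-t^l)+\frac{2s}{\sqrt{1-t^2}}\le C\sqrt s .
\]
Let $\theta_0$ be the simple zero and $x=\tan((\theta-\theta_0)/2)$. In the variable $x$, the function $\operatorname{Re}R(te^{\ii\theta})$ is rational of degree at most $2m$. Moreover, $F=xG(x)$, where $G$ is rational and has no zero or pole in some interval $[-a,a]$. On this interval $|x|=(2f-F)/|G|$, and $|G|$ equals $G$ or $-G$. Thus $|x|$ is approximated on $[-a,a]$ to within $C\sqrt s$ by a rational function of degree at most $2m+C$. Newman's bound gives $s\ge c\,e^{-18\sqrt{2m}}$. Let $s\downarrow s_m$ and use $18\sqrt2<26$.
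\end{proof}

\end{document}
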